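# Detecting Orbitopal Symmetries: A Dichotomy in the Number of Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary program has an orbitopal symmetry if its variables can be arranged in a matrix whose $q$ columns, the blocks, are interchangeable. We classify the complexity of finding the blocks when the rows of this matrix, the assignment structure, are known and the constraints are arbitrary. The problem is $\mathcal{NP}$-complete for $q=3$ and $q=4$. For every other fixed $q$, it can be solved in time linear in the size $N$ of the colored coefficient graph. If $q\ge5$ is part of the input, $O(N\log^5N)$ time suffices. If neither rows nor blocks are known, the problem is $\mathcal{NP}$-complete for every fixed $q\ge2$.

---

Many integer programs assign items to interchangeable colors, machines or bins. Their variables form a $p\times q$ matrix whose columns can be permuted freely, and the orbitopes of Kaibel and Pfetsch [11] remove the resulting redundancy. A solver, however, receives an unstructured list of variables and first has to recover the matrix.

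Berthold and Pfetsch [4, Theorem 2.4] showed that this task is graph-isomorphism hard. They also gave a linear time algorithm for the case in which the rows of the matrix, called a leading system, are known. Their theorem is stated for any leading system, but its proof rests on the hypothesis of [4, Lemma 2.3]: every non-leading constraint has all its nonzeros in a single block. This excludes, for instance, constraints that relate two machines.

Later methods by Pfetsch and Rehn [15], Devriendt et al. [8] and Hojny [10] search heuristically for the matrix in a generating set of the symmetry group. Anders, Schweitzer and Soos [2] also start from generators, and treat matrices on which the group induces nothing but the block permutations. Anders, Brenner and Rattan [1] avoid generators. Their guarantee concerns the same kind of matrices and requires the model graph to be Tinhofer. For fixed $q$, the group of symmetries preserving each row can be computed in polynomial time, see Arvind et al. [3]. This does not decide whether it contains an orbitopal subgroup.

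We drop all such hypotheses and obtain the following classification for fixed $q$. Here $N$ is the number of nonzeros, and GI means polynomial Turing equivalence to graph isomorphism.

| known in advance | $q=2$ | $q\in\{3,4\}$ | $q\ge5$ |
|---|---|---|---|
| leading system | $O(N)$ | $\mathcal{NP}$-complete | $O(N)$ |
| blocks | $\mathcal{NP}$-complete | GI | GI |
| neither | $\mathcal{NP}$-complete | $\mathcal{NP}$-complete | $\mathcal{NP}$-complete |

The first line is the main result (Theorem 2.4). It shows that the single-block hypothesis is unnecessary for fixed $q\ge5$, and cannot simply be omitted for $q\in\{3,4\}$ unless $\mathcal P=\mathcal{NP}$. Under that hypothesis, our algorithm is linear for all $q$. In general, it takes $O(N\log^5N)$ time for unbounded $q\ge5$; we do not know whether the logarithmic factors are needed. The column $q=2$ is included for completeness. Its first entry is immediate, and its hardness results essentially go back to Lubiw [14] and Lalonde [12].

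The threshold $q\ge5$ is suggested by Scott's lemma [16], which says that a subdirect product of nonabelian simple groups is a product of diagonal subgroups. Our proofs are combinatorial and do not use it. The reduction for $q\in\{3,4\}$ uses a modulo 3 version of the gadgets of Cai, Fürer and Immerman [6]. It is related to the hardness of finding fixed-point-free group elements, see Cameron and Wu [7].

## 1 Orbitopal Symmetries and Their Width

This section fixes the problem and introduces the parameter that governs the running time.

Write $[k]=\{1,\dots,k\}$, and let $\mathfrak S(k)$ be the symmetric group on $[k]$. Consider a binary program (BP)

$$\min\{c^Tx \mid Ax\le b,\ x\in\{0,1\}^n\}, \tag{1}$$

where $A$ has $m$ distinct rows, $N$ nonzeros, and no zero row or column. A *symmetry* is a permutation of the variables that preserves $c$ and maps the set of constraints onto itself.

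**Definition 1.1.** *Let $q\ge2$. An* orbitopal symmetry *with $q$ blocks is an arrangement of all variables in a $p\times q$ matrix such that every permutation of the columns is a symmetry. The columns $C_1,\dots,C_q$ are the* blocks. *The rows $S_1,\dots,S_p$ are the* leading sets *and form the* leading system.

This agrees with [4], where an exchanging symmetry is required for any two blocks: the exchanges with $C_1$ define the rows and generate $\mathfrak S(q)$. In [4], each $S_i$ is the support of a *leading constraint* such as $\sum_{k\in S_i}x_k\le1$. Our algorithm needs only the sets $S_i$, while the hard instances of Theorem 2.4 do contain these constraints.

Suppose that a partition $S_1,\dots,S_p$ of the variables into sets of size $q$ is given as the prospective leading system. A *labeling* is a map $\lambda\colon[n]\to[q]$ that is bijective on each $S_i$. Its blocks are $C_j=\lambda^{-1}(j)$. For $g\in\mathfrak S(q)$, let $g^\lambda$ send the variable labeled $j$ in $S_i$ to the variable labeled $g(j)$ in $S_i$. We call $\lambda$ *valid* if all $g^\lambda$ are symmetries. Detection means finding a valid labeling or deciding that none exists.

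A labeling turns the left-hand side of a constraint into a word of length $q$. Its $j$th letter is the vector in $\mathbb R^p$ of the coefficients on $C_j$.

**Definition 1.2.** *The* weight *of a word of length $q$ is $q$ minus the largest multiplicity of a letter. The* width *of a labeling is the largest weight of a constraint.*

Leading constraints have weight $0$, so the setting of [4, Lemma 2.3] has width at most $1$.

The group $\mathfrak S(q)$ acts on words by permuting positions. A *word orbit* is the set of rearrangements of a nonconstant word. Words and word orbits of weight $q-1$ are called *injective*.

**Lemma 1.3.** *A word orbit $O$ of weight $s$ satisfies $\max\{q,2^s\}\le|O|\le q^s$. For $q\ge5$, we have $|O|\ge\binom q2$ if $s\ge2$, and $|O|\ge\frac43\binom q2$ if $s\ge3$. Every valid labeling has width at most $\min\{q-1,\log_2m\}$.*

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the multiplicities of the letters. Then
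$$|O|=\prod_{i\ge2}\binom{\mu_1+\dots+\mu_i}{\mu_i},$$
and the factor with index $i$ lies between $2^{\mu_i}$ and $q^{\mu_i}$.

Moreover, $|O|$ is $\binom qs$ times the number of arrangements of the $s$ remaining letters. This gives the other bounds if $s\le q-3$, because $\binom q3\ge\frac43\binom q2$ for $q\ge6$. If $s=q-2$, then $|O|\ge\binom q2$, and even $|O|\ge2\binom q2$ for $q\ge5$. If $s=q-1$, then $|O|=q!$.

Finally, under a valid labeling all rearrangements of a constraint are constraints. Hence $2^s\le m$. □

Running times refer to a deterministic RAM with cells of $\Theta(\log N)$ bits. As in the coefficient graph of [4], the entries of $A$, $b$ and $c$ are represented by colors, which we take to be integers of size $O(N)$. If necessary, such colors are obtained with $O(N\log N)$ comparisons.

We frequently *group* a list of strings of cells into classes of equal strings. After a single $O(N)$ initialization, each grouping takes time linear in the total length of its strings. This is multiset discrimination, see Cai and Paige [5].

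## 2 Complexity of Detection with a Leading System

We begin with verification, where a routine argument improves the $O(qmN)$ bound of [4, Proposition 2.2].

**Proposition 2.1.** *The validity of a labeling can be tested in $O(N)$ time.*

*Proof.* It suffices to test $g^\lambda$ for the generators $(1\,2)$ and $(1\,2\cdots q)$. Check $c$, apply $g^\lambda$ to all nonzeros, and radix sort the original and the permuted nonzeros by constraint and variable. Grouping then compares the two sets of constraints. □

The algorithm repeatedly discovers which variables of two leading sets lie in the same block. We first describe this step abstractly.

Let $P=O_1\times\dots\times O_r$ be a product of word orbits of weight at most $d$. Position $j$ of factor $t$ belongs to block $h_t(j)$, where $h_1,\dots,h_r\in\mathfrak S(q)$ are unknown. The *hidden group*
$$H=\{(h_1^{-1}gh_1,\dots,h_r^{-1}gh_r)\mid g\in\mathfrak S(q)\}$$
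acts on $P$. The *link* between two factors $t\ne u$ is $h_u^{-1}h_t$. It matches positions of the same block.

In each word orbit we fix a most frequent letter, the *blank*, and an order of the letters. A word is stored as the list of its nonblank positions, sorted by letter and then by position. This list occupies a slot of $d\lceil\log_2(q+1)\rceil$ bits. We will always have $q^r\le N^2$. A whole element of $P$ therefore fits into $O(d)$ cells, and a slot can be read, overwritten or cleared in $O(d)$ time, independently of $r$.

**Lemma 2.2.** *Let $q\ge5$, and let at most one factor of $P$ be injective. Let $X$ be a nonempty, proper, $H$-invariant subset of $P$. Suppose that $|X|\le M\le N$ and $|P|\le M\min\{q^d,M\}$. Given $X$ and the letter multiplicities of the factors, one can find two factors and their link in $O(d^5M)$ time.*

*Proof.* We repeatedly replace $(P,X)$ by a smaller product and a nonempty, proper, invariant subset of it. The surviving factors keep their permutations $h_t$, and their weights do not increase. Since $H$ is transitive on each factor, $r\ge2$ holds throughout.

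For a factor $t$, put $Y=\prod_{u\ne t}O_u$. The *line* over $y\in Y$ is
$$L_y=\{w\in O_t\mid (w,y)\in X\}.$$
If an element of $H$ maps $y$ to $y'$, its $t$th component maps $L_y$ to $L_{y'}$. For this reason, all sets constructed below are invariant.

*Case 1: all weights are $1$.* Identify each word with its nonblank position, so that $P=[q]^r$. If $r=2$, then $H$ has two orbits: the graph of the link, of size $q$, and its complement, of size $q(q-1)$. We read off the link from $X$ and stop.

Let $r\ge3$. We claim that for some $t\in\{1,2,3\}$ the lines do not all have the same size. Suppose otherwise. Then all lines in these three directions have size $\ell=|X|/q^{r-1}$, where $0<\ell<q$. To derive a contradiction, we may renumber positions so that all $h_t$ are the identity.

The line over $(1,\dots,1)$ is invariant under the stabilizer of $1$. Hence $\ell\in\{1,q-1\}$. Passing to the complement if necessary, assume $\ell=1$. The condition
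$$(\alpha,\beta,f(\alpha,\beta),1,\dots,1)\in X$$
now defines a Latin square $f$. It satisfies $f(g(\alpha),g(\beta))=g(f(\alpha,\beta))$ whenever $g(1)=1$.

As $q\ge5$, the pointwise stabilizer of $\{1,2,3\}$ fixes no further point. Thus $f(2,3)\in\{1,2,3\}$. If $f(2,3)\in\{1,2\}$, applying $(3\,4)$ gives $f(2,4)=f(2,3)$. If $f(2,3)=3$, applying $(2\,4)$ gives $f(4,3)=f(2,3)$. Neither is possible in a Latin square, which proves the claim.

For such a $t$ we *drop* the factor $O_t$: we continue with the product $Y$ and the set of those $y$ for which $|L_y|$ is largest.

*Case 2: the largest weight is $s\ge2$.* Choose a factor $t$ of weight $s$. No other factor is injective. Call two positions $j,j'$ *twins for $y$* if $j=j'$ or the transposition $(j\,j')$ preserves $L_y$. This is an equivalence relation. Let $\kappa(y)$ be the size of its largest class if it has at most $s+1$ classes, and let $\kappa(y)=0$ otherwise.

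Fix a set $B$ of $\max\{2,q-s\}$ blocks. Each $O_u$ with $u\ne t$ contains a word that is constant on $h_u^{-1}(B)$. These words form a point $y_0\in Y$ that is fixed by all transpositions of blocks in $B$. So the positions in $h_t^{-1}(B)$ are twins for $y_0$. There are then at most $s+1$ twin classes, and
$$\kappa(y_0)\ge\max\{2,q-s\}. \tag{2}$$

Let $Y'$ consist of the points that maximize $\kappa$ among those with a nonempty line. If $Y'\ne Y$, we drop $O_t$ and continue with $(Y,Y')$.

Otherwise, all lines are nonempty and $\kappa$ is a constant satisfying (2). We have $\kappa<q$, since a nonempty line preserved by all transpositions equals $O_t$, and $X\ne P$. We now *replace* the factor $O_t$.

(a) If $\kappa>q/2$, replace $O_t$ by $[q]$. The new subset consists of all $(j,y)$ such that $j$ is outside the unique largest twin class for $y$. It has $(q-\kappa)|Y|\le d|Y|$ elements.

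(b) If $\kappa\le q/2$, then (2) gives $s\ge q/2$. Hence $s\ge3$ and $q\le2d$. Replace $O_t$ by the set of 2-subsets of $[q]$, viewed as a word orbit of weight $2$. The new subset consists of all $(\{j,j'\},y)$ such that $j,j'$ are twins for $y$.

Both subsets are nonempty and proper, because $2\le\kappa<q$. Each factor is replaced at most twice. The process therefore finds a link within $3r$ steps. Since $q^r\le M^2$, selecting the factors takes $O(r^2)=O(M)$ time in total.

*Cost of a step.* We obtain the nonempty lines in $O(d|X|)$ time by clearing slot $t$ and grouping. This covers Case 1.

In Case 2, consider a nonempty line $L$, and let $L^j$ list its words that are nonblank at $j$. Then $\sum_j|L^j|\le d|L|$. Words that are blank at both $j$ and $j'$ are fixed by $(j\,j')$. Hence $j,j'$ are twins if and only if $(j\,j')$ maps $L^j$ onto $L^{j'}$. By first comparing sizes and then grouping, this can be tested in $O(d|L^j|)$ time for nonempty $L^j$.

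The positions with $L^j=\emptyset$, if any, form one twin class, which we only count. We compare every other position with one representative of each class found so far, and give up when there are more than $s+1$ classes. This determines $\kappa$ in $O(d^3|L|)$ time.

Writing the new subset stays within the same bound. In (a), the positions with empty $L^j$ are needed only if they are outside the largest class, and then $q\le2d|L|$. In (b), there are at most $2d^2$ pairs per line. Thus a step costs $O(d^3|X|)$.

*Sum of the sizes.* Consider the steps up to and including the first replacement. After $i$ drops, we have $|X|\le\min\{M,q^{d-i}M\}$. These sizes sum to $O(dM)$.

At the first replacement all lines are nonempty, so $|Y|\le M$. If $q\le2d$, the new product has size at most $2d^2M$. If $q>2d$, then (b) never occurs. The new subset then has size at most $dM$, and the new product has size at most $qM$. By Lemma 1.3, a further step either stops or shrinks the product by a factor of at least $(q-1)/2$, to size at most $3M$.

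From then on, every step shrinks the product by a factor of at least $4/3$, again by Lemma 1.3. The sum of $|X|$ over all steps is therefore $O(d^2M)$, and the total time is $O(d^5M)$. □

We return to BP (1). Two constraints belong to the same *family* if they have the same right-hand side and, for each $i$, the same multiset of coefficients on $S_i$. If $\lambda$ is valid, every $g^\lambda$ preserves every family.

**Lemma 2.3.** *Let $d\ge1$, and suppose that $q\ge5$, or that $q\ge3$ and $d=1$. Suppose that there is a valid labeling $\lambda$ of width at most $d$, unknown to the algorithm. For a family $R$ with $N_R$ nonzeros, one can compute in $O(d^5N_R)$ time a list of bijections between leading sets such that:*

*(i) each bijection preserves $\lambda$;*

*(ii) if each bijection preserves a labeling $\mu$, then all $g^\mu$ map $R$ onto itself.*

*Proof.* Let $I$ be the set of indices $i$ for which the constraints of $R$ are nonconstant on $S_i$. All other leading sets can be ignored, and we may assume $I\ne\emptyset$. Then $|R|\ge q$ and $|I|\,|R|\le N_R$.

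First let $d=1$ and $q\ge3$. Each constraint of $R$ has a unique variable with a deviating coefficient in each $S_i$, $i\in I$. These variables lie in one block, since otherwise the weight would be at least $2$. So $R$ consists of $q$ constraints, one for each block. They directly give the $\lambda$-preserving bijections from one of the sets $S_i$, $i\in I$, to all the others. These satisfy (ii).

From now on, let $q\ge5$.

*The algorithm.* We maintain disjoint sets $T_1,\dots,T_r\subseteq I$, called *bundles*. The leading sets of a bundle are connected by the bijections found so far. One of them is the root, and its variables are numbered arbitrarily by $[q]$. *Position $j$* of the bundle consists of the $j$th variable of the root and the variables matched to it. In bundle $T_t$, these variables have a common label $h_t(j)$ under $\lambda$.

A constraint $a$ restricts to a word $a_T$ on each bundle $T$. Its letters are the coefficient vectors at the positions, and its weight is between $1$ and $d$. The set
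$$\bar R=\{(a_{T_1},\dots,a_{T_r})\mid a\in R\}$$
is invariant under the hidden group $H$. This group is contained in the known group
$$K=\{(g_1,\dots,g_r)\in\mathfrak S(q)^r\mid \operatorname{sgn}g_1=\dots=\operatorname{sgn}g_r\}.$$

Start with one singleton bundle and repeat the following.

1. If $\bar R$ is a union of $K$-orbits, add an unused index of $I$ as a new bundle. If there is none, stop.
2. Otherwise, choose a $K$-orbit $\Omega$ with $\emptyset\ne\bar R\cap\Omega\ne\Omega$. Use Lemma 2.2, as explained below, to find a link between two bundles. Record it as a bijection between their roots, and merge the bundles, keeping one of the roots.

There are at most $2|I|$ rounds, and (i) holds by construction. A labeling $\mu$ as in (ii) is constant on each position of each final bundle. Thus $g^\mu$ acts on each bundle as a conjugate of $g$, and hence as an element of $K$. By the stopping rule, it preserves $R$.

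*Turning $\Omega$ into a product.* Let $\Omega$ be the $K$-orbit of $(w_1,\dots,w_r)\in\bar R$, and let $O_t$ be the word orbit of $w_t$. The sign of an injective word is the sign of the permutation that sorts its letters. Every noninjective word is fixed by a transposition. Therefore, $\Omega$ consists of those $(y_1,\dots,y_r)\in\prod_tO_t$ for which $\operatorname{sgn}(w_t)\operatorname{sgn}(y_t)$ is the same in all injective factors.

If there are injective factors, choose one as the *anchor*. In each of the others, identify the two smallest letters. The order of these two letters can be recovered from the sign of the anchor. This *flattening* is thus an $H$-equivariant bijection from $\Omega$ onto a product of word orbits of weight at most $d$, with at most one injective factor. In particular, $|\Omega|\ge q^r$.

*The size of $\Omega$.* Let $i$ be the index added last. Just before it was added, $\bar R$ was invariant under the group $K$ of that time. An element of the present $K$ acts on the bundles of that time by permutations of equal sign. Hence, deleting the coefficients on $S_i$ maps every element of $\Omega$ to a restriction of a constraint in $R$.

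The coefficients on $S_i$ have at most $q^d$ rearrangements by Lemma 1.3, and all of them occur in $R$. Consequently,
$$q^r\le|\Omega|\le|R|\min\{q^d,|R|\}.$$
This holds for every $K$-orbit meeting $\bar R$. It justifies the storage scheme, and it shows that Lemma 2.2 applies to the flattening of $\bar R\cap\Omega$ with $M=|R|$.

*Bookkeeping.* For each $a\in R$, we maintain the words $a_T$, with integer names for their letters. We also maintain an identifier of its $K$-orbit, the size and anchor of that orbit, and the flattened tuple of $a$. Each round creates one bundle $T$ and changes at most two slots. Freed slots are reused.

For new singleton bundles, we read the words from $A$. A word with a nonzero blank has at least $q/2$ nonzeros, so reading takes $O(N_R)$ time in total.

For a merge, we translate the nonblank positions by the link, combine the two lists, and name the resulting pairs of letters by grouping. Ties for the blank are broken by name. If the pair of old blanks is not the new blank, then $q\le3d$, and we can list all positions. Including sorting and computing signs, forming $a_T$ takes $O(d^2)$ time per constraint.

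We keep the old anchor if it is still a bundle. Otherwise, $T$ becomes the anchor if $a_T$ is injective, which is always the case if $T$ absorbed the old anchor. Thus an anchor exists whenever some word is injective. By induction, it depends only on the $K$-orbit.

Two constraints now lie in the same $K$-orbit if and only if:

- they did so before the round;
- their words on $T$ are rearrangements of each other; and
- if these words are injective and the anchor is $U\ne T$, they have the same value of $\operatorname{sgn}(a_T)\operatorname{sgn}(a_U)$.

Necessity is clear. For sufficiency, take an element of the old group $K$ and a permutation $g$ of the positions of $T$, each mapping the first constraint to the second. It remains to make their signs agree. If $a_T$ is noninjective, or if all other words are, we can adjust signs by transpositions. Otherwise there was an old anchor. If it was kept, the third condition gives equal signs. If it was absorbed, then $g$ is determined by its effect on that injective word, so the signs again agree.

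We can therefore update the identifiers by grouping. The size of an orbit is a product of multinomial coefficients, of which at most two are removed and one is added. Each of them takes $O(d)$ arithmetic operations on numbers of size at most $qN$. Finally, we count the distinct flattened tuples for each identifier by grouping. Comparing these counts with the orbit sizes decides between steps 1 and 2.

Apart from reading $A$, the bookkeeping costs $O(d^2|R|)$ per round, and finding a link costs $O(d^5|R|)$. The total is $O(N_R+d^5|I|\,|R|)=O(d^5N_R)$. □

**Theorem 2.4.** *Let BP (1) be given together with a partition of its variables into leading sets of size $q\ge2$.*

*(i) Let $d\ge1$, and suppose that $q\notin\{3,4\}$ or $d=1$. In $O(d^5N)$ time, one can either find a valid labeling or conclude that there is none of width at most $d$. The implied constant does not depend on $q$.*

*(ii) With no restriction on the width, orbitopal symmetries can be detected in $O(N)$ time for every fixed $q\notin\{3,4\}$. If $q\ge5$ is part of the input, they can be detected in $O(N\log^5N)$ time.*

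*(iii) For $q=3$ and for $q=4$, deciding whether a valid labeling exists is $\mathcal{NP}$-complete. This holds even if all constraints are set packing constraints with at most four, respectively eight, variables.*

*Proof.* (i) For $q=2$, all labelings define the same permutations, so Proposition 2.1 suffices.

Let $q\ge3$, and suppose first that a valid labeling $\lambda$ of width at most $d$ exists. Radix sort the nonzeros by constraint, leading set and color. Grouping then yields the families in $O(N)$ time. Apply Lemma 2.3 to each family.

Regard the resulting bijections as edges of a graph on the leading sets. In each component, label one set arbitrarily and propagate its labels along a spanning tree. This takes time linear in $n$ and the size of the lists, and gives a labeling $\mu$.

Since all bijections preserve $\lambda$, the labelings $\mu$ and $\lambda$ differ by a single permutation of $[q]$ on each component. Hence all bijections preserve $\mu$. By Lemma 2.3, every $g^\mu$ preserves every family. It also preserves $c$, which is constant on each leading set. Thus $\mu$ is valid.

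On an arbitrary input, we run the same procedure, aborting if a step cannot be executed or the time bound is exceeded. We check any output with Proposition 2.1. A failure shows that no valid labeling of width at most $d$ exists.

(ii) By Lemma 1.3, it suffices to apply (i) with $d=\min\{q-1,\lceil\log_2N\rceil\}$.

(iii) Membership in $\mathcal{NP}$ follows from Proposition 2.1. It is $\mathcal{NP}$-complete to decide whether a 3-uniform hypergraph $(V,E)$ has a 2-coloring without a monochromatic edge [13]. We reduce from this problem.

For $q=3$, let $\mathcal D$ consist of the singletons of $[3]$, and let $\nu\colon\mathcal D\to\mathbb Z_3$ be a bijection. For $q=4$, let $\mathcal D$ consist of the 2-subsets of $[4]$, and let $\nu\colon\mathcal D\to\mathbb Z_3$ have the three complementary pairs as its fibers.

In both cases, each $g\in\mathfrak S(q)$ induces a permutation $\bar g$ of $\mathbb Z_3$ by $\bar g(\nu(D))=\nu(g(D))$. The map $g\mapsto\bar g$ is a homomorphism onto the group of all permutations $z\mapsto\pm z+\theta$. It sends 3-cycles to nonzero translations.

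For each $i\in V\cup E$, introduce $S_i=\{x_{i1},\dots,x_{iq}\}$ with the leading constraint $\sum_jx_{ij}\le1$. Set $c=0$. For each edge $e=\{u,v,w\}$, add the constraint
$$\sum_{i\in\{u,v,w,e\}}\ \sum_{j\in D_i}x_{ij}\le1$$
for all $D_u,D_v,D_w,D_e\in\mathcal D$ with $\nu(D_u)+\nu(D_v)+\nu(D_w)=\nu(D_e)$. Permutations $g_i$ of the sets $S_i$ form a symmetry exactly if, for each edge $e=\{u,v,w\}$, the maps $\bar g_i$ preserve the solution set of
$$z_u+z_v+z_w=z_e. \tag{3}$$

Suppose that $\lambda$ is valid. Then $(1\,2\,3)^\lambda$ induces a translation by some $t_i\in\{1,-1\}$ for every $i$. By (3), we have $t_u+t_v+t_w=t_e\ne0$. Three elements of $\{1,-1\}$ sum to zero in $\mathbb Z_3$ if and only if they are equal. So $v\mapsto t_v$ is a coloring without a monochromatic edge.

Conversely, let $t\colon V\to\{1,-1\}$ be such a coloring, and put $t_e=t_u+t_v+t_w\in\{1,-1\}$. Choose $h_i\in\mathfrak S(q)$ with $\bar h_i(z)=t_iz$, and set $\lambda(x_{ij})=h_i(j)$. Let $g\in\mathfrak S(q)$ with $\bar g(z)=\varepsilon z+\theta$. Then $g^\lambda$ acts on $S_i$ as $h_i^{-1}gh_i$, which induces $z\mapsto\varepsilon z+\theta t_i$. These maps preserve (3), so $\lambda$ is valid. □

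## 3 Complexity of Detection without a Leading System

We now turn to the graph-isomorphism hardness in [4, Theorem 2.4]. It strengthens to $\mathcal{NP}$-completeness unless the blocks are given and $q\ge3$. In that case it is the exact answer.

**Theorem 3.1.** *Fix $q\ge2$, and suppose that no leading system is given.*

*(i) Deciding whether BP (1) has an orbitopal symmetry with $q$ blocks is $\mathcal{NP}$-complete.*

*(ii) If the blocks are prescribed, the problem is $\mathcal{NP}$-complete for $q=2$. For $q\ge3$, it is equivalent to graph isomorphism under polynomial Turing reductions.*

*Proof.* All these problems are in $\mathcal{NP}$ by Proposition 2.1. For $\mathcal{NP}$-hardness, we use the following $\mathcal{NP}$-complete problem [9, LO4]: given a 3-uniform hypergraph $(V,E)$ without isolated vertices, is there a set $U\subseteq V$ meeting each edge exactly once?

*Hardness for $q\ge3$.* For each edge $e$, introduce the variables $W_e=\{x_{e,z}\mid z\in[q]^e\}$. Give them a common objective coefficient, different for different edges. Choose pairwise distinct numbers $b_v$ and impose
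$$\sum_{e\ni v}\ \sum_{z:\,z_v=\alpha}x_{e,z}\le b_v\qquad\text{for all }v\in V,\ \alpha\in[q].$$

A symmetry preserves each $W_e$ and permutes the $q$ constraints of each vertex $v$ by some $g_v\in\mathfrak S(q)$. A variable of $W_e$ is determined by the three constraints containing it. So the symmetry acts on $W_e$ coordinatewise by $(g_v)_{v\in e}$. Conversely, every choice of the $g_v$ gives a symmetry.

Suppose that there is an orbitopal symmetry. Each of its leading sets lies within one $W_e$. Hence an exchange of two blocks fixes exactly the fraction $(q-2)/q$ of each $W_e$. This fraction is the product, over $v\in e$, of the fractions of points fixed by $g_v$. A nonidentity permutation fixes at most the fraction $(q-2)/q$, which lies strictly between $0$ and $1$. Therefore $U=\{v\mid g_v\ne\mathrm{id}\}$ meets each edge exactly once.

Conversely, given such a set $U$, put $x_{e,z}$ into column $z_v$, where $\{v\}=U\cap e$. Let its row be determined by $e$ and the other two coordinates. A column permutation $g$ is then the symmetry with $g_v=g$ on $U$ and $g_v=\mathrm{id}$ elsewhere.

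*Hardness for $q=2$, with or without prescribed blocks.* Let
$$\Delta=\langle\rho,\sigma\mid\rho^2=\sigma^2=(\rho\sigma)^4=1\rangle\times\mathbb Z_2.$$
Let $\chi\colon\Delta\to\mathbb Z_2^3$ be the homomorphism that sends $\rho$, $\sigma$ and the generator of $\mathbb Z_2$ to the three unit vectors. Each unit vector is the image of an involution, whereas both preimages of $(1,1,1)$ have order four. For each edge $e$, assign the three coordinates of $\chi$ to its vertices, and denote them by $\chi_{e,v}$.

Introduce the variables $W_e=\{x_{e,\delta}\mid\delta\in\Delta\}$ for $e\in E$, and two variables $y_0,y_1$. Let the objective be constant on each $W_e$ and on $\{y_0,y_1\}$, with pairwise distinct values. For $\alpha\in\mathbb Z_2$, let $C_\alpha$ consist of $y_\alpha$ and all $x_{e,\delta}$ for which the coordinates of $\chi(\delta)$ sum to $\alpha$. With pairwise distinct numbers $b_\gamma$, $b_v$ and $b_0$, impose
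$$\begin{aligned}
x_{e,\delta}+2x_{e,\delta\gamma}&\le b_\gamma&&\text{for all }e\in E,\ \delta\in\Delta,\ \gamma\in\Delta\setminus\{1\},\\
\sum_{e\ni v}\ \sum_{\delta:\,\chi_{e,v}(\delta)=\alpha}x_{e,\delta}&\le b_v&&\text{for all }v\in V,\ \alpha\in\mathbb Z_2,\\
\sum_{x\in C_\alpha}x&\le b_0&&\text{for all }\alpha\in\mathbb Z_2.
\end{aligned}$$

An orbitopal symmetry with two blocks yields a symmetry that is a fixed-point-free involution. By the first constraints, it acts on $W_e$ as left multiplication by an involution $\delta_e$. By the second, $s_v=\chi_{e,v}(\delta_e)$ does not depend on the edge $e\ni v$. The symmetry exchanges $y_0$ and $y_1$, and hence $C_0$ and $C_1$ by the third constraints. So $\chi(\delta_e)$ has coordinate sum $1$. As it is not $(1,1,1)$, it is a unit vector. Thus $U=\{v\mid s_v=1\}$ meets each edge exactly once.

Conversely, given such a set $U$, choose involutions $\delta_e$ with $\chi_{e,v}(\delta_e)=1$ exactly for $v\in U$. Multiplying by $\delta_e$ from the left and exchanging $y_0,y_1$ is a symmetry of order two that exchanges $C_0$ and $C_1$. The reduction is therefore correct whether or not these two blocks are prescribed.

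*Prescribed blocks and $q\ge3$.* Hardness follows as in [4]. Take two graphs $G,\hat G$ of equal order without isolated vertices. Use one copy of $G$ and $q-1$ copies of $\hat G$ as blocks, with $c=0$ and a constraint $x_u+x_v\le1$ for each edge. An orbitopal symmetry with these blocks exists if and only if $G$ and $\hat G$ are isomorphic.

For the other direction, we search for each $j\ge2$ for a symmetry $\varphi_j$ that exchanges the sets $C_1$ and $C_j$ and fixes all other variables. It need not be an involution. This is a search for a color-preserving isomorphism between two colorings of the coefficient graph, and takes polynomial time with a graph isomorphism oracle. If some $\varphi_j$ does not exist, we reject. Otherwise, we arrange the variables by the bijections $\varphi_j|_{C_1}$ and apply Proposition 2.1.

It remains to show that this test succeeds whenever an orbitopal symmetry with the given blocks exists. Use that symmetry to identify all blocks with $[p]$, and let $\tau$ be its exchange of $C_1$ and $C_j$. Choose a third block, and write permutations acting within $C_1$, $C_j$ and this block as triples. Then $\varphi_j=\tau\circ(\beta,\gamma,1)$ for some $\beta,\gamma\in\mathfrak S(p)$.

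So $(\beta,\gamma,1)$ is a symmetry. Conjugation by block permutations shows that $(\beta,1,\gamma)$ and $(1,\beta,\gamma)$ are symmetries as well. Hence so is
$$\tau\circ(\beta,1,\gamma)\circ(1,\beta,\gamma)^{-1}=\tau\circ(\beta,\beta^{-1},1).$$
This involution agrees with $\varphi_j$ on $C_1$ and fixes all variables outside $C_1\cup C_j$. It is thus the exchange of columns $1$ and $j$ in the computed arrangement. These exchanges generate all column permutations, so the test succeeds. □

## References

[1] M. Anders, S. Brenner, and G. Rattan. satsuma: Structure-based symmetry breaking in SAT. arXiv:2406.13557, 2024.

[2] M. Anders, P. Schweitzer, and M. Soos. Algorithms transcending the SAT-symmetry interface. arXiv:2306.00613, 2023.

[3] V. Arvind, B. Das, J. Köbler, and S. Toda. Colored hypergraph isomorphism is fixed parameter tractable. *Algorithmica*, 71:120–138, 2015.

[4] T. Berthold and M. E. Pfetsch. Detecting orbitopal symmetries. In *Operations Research Proceedings 2008*, pages 433–438. Springer-Verlag, 2009. Statement numbers refer to the preprint of August 14, 2008.

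[5] J. Cai and R. Paige. Using multiset discrimination to solve language processing problems without hashing. *Theoretical Computer Science*, 145:189–228, 1995.

[6] J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

[7] P. J. Cameron and T. Wu. The complexity of the weight problem for permutation and matrix groups. *Discrete Mathematics*, 310:408–416, 2010.

[8] J. Devriendt, B. Bogaerts, M. Bruynooghe, and M. Denecker. Improved static symmetry breaking for SAT. In *Proc. of SAT 2016*, volume 9710 of *LNCS*, pages 104–122. Springer-Verlag, 2016.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability.* Freeman, 1979.

[10] C. Hojny. Detecting and handling reflection symmetries in mixed-integer (nonlinear) programming. arXiv:2405.08379, 2024.

[11] V. Kaibel and M. E. Pfetsch. Packing and partitioning orbitopes. *Mathematical Programming*, 114(1):1–36, 2008.

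[12] F. Lalonde. Le problème d'étoiles pour graphes est NP-complet. *Discrete Mathematics*, 33:271–280, 1981.

[13] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, pages 3–12, 1973.

[14] A. Lubiw. Some NP-complete problems similar to graph isomorphism. *SIAM Journal on Computing*, 10:11–21, 1981.

[15] M. E. Pfetsch and T. Rehn. A computational comparison of symmetry handling methods for mixed integer programs. *Mathematical Programming Computation*, 11:37–93, 2019.

[16] L. L. Scott. Representations in characteristic $p$. In *The Santa Cruz Conference on Finite Groups*, volume 37 of *Proc. Sympos. Pure Math.*, pages 319–331. AMS, 1980.
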